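# A Learning Algorithm for Macro Tree Transducers of Bounded Nesting

Claude

*Autonomous unpublished manuscript*

#### Abstract

Boiret, Lemay and Niehren showed that deterministic top-down tree transducers (DTops) are learnable with polynomial resources once a schema for the domain is given. We extend polynomial learnability to deterministic macro tree transducers with regular look-ahead and nesting at most $k$, for every fixed $k$. Nesting 1 already goes strictly beyond DTops with regular look-ahead. The union over all $k$ contains every macro tree transformation of linear size-to-height increase, including the MSO-definable and the attributed ones.

First, we prove a Myhill-Nerode type bound on the rank of certain weighted sums over output paths. We then show that a tree can be recovered from such sums using matrices of polylogarithmic dimension. This yields deterministic learners in Angluin's model and in Gold's model. They need no schema, and their resources are measured against the smallest transducer of nesting at most $k$. Their hypotheses are programs that run in time polynomial in the input and the output, rather than transducers.

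## 1 Introduction

Programs that convert XML documents do more than copy, delete and exchange subtrees. They also collect material that is scattered over a document, for instance to build a table of contents and place it on every generated page. Such tasks need accumulating parameters, and the standard machine model for them is the macro tree transducer (MTT) [13]. A system that infers document transformations from examples should be able to handle them.

Boiret, Lemay and Niehren [8, Theorem 65], extending [17], treat machines without parameters. For every domain recognized by a deterministic top-down automaton, they learn the DTops with that domain in polynomial time from polynomially many examples. In [7] they extend this to any given regular domain. Both algorithms infer a normal form, in the line of [12], and their bounds refer to its size. Regular look-ahead and learning from queries are left open in [8].

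In the present paper we allow both parameters and look-ahead. The only restriction is a bound $k$ on the *nesting* [14], which is the number of state calls on one input node that can lie on one output path. The number of states, parameters and copies is not restricted. For fixed $k$ and a target of size $n$, our contributions are the following.

1. We learn the target exactly, domain included, in polynomial time from translation and equivalence queries. The number of equivalence queries is $O(n^{5k+3})$, however large the counterexamples are (Theorem 16).
2. We learn the target on its domain, in polynomial time, from polynomially many positive examples and without being given the domain (Theorem 20).
3. For every $d$, examples of total compressed size polynomial in $n$ and $d$ suffice for a randomized learner to get all outputs with at most $2^d$ nodes right (Theorem 24).

Without a bound on the nesting, the first result fails under standard cryptographic assumptions (Proposition 18). The first two results also hold for tree-to-tree Hennie machines with a fixed number of visits (Appendix A.2).

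The generality has a price. Unlike those of [8], our hypotheses are not transducers. They consist of tables of examples and a voting rule, and their running time is polynomial in the uncompressed output. Moreover, the second result bounds the number of examples, as the model of [8] requires, but not their size. Our size bound is the third result.

#### Related Work

Polynomial learning is also known for rational word functions [6], and for regular word functions when the origins of output positions are supplied [9]. We use no origins.

Our tables follow the algorithms for multiplicity automata on words [5] and trees [16, 19]. Lemmas 1 and 10 are versions of known facts from [20] and [16, 19], proved here in the form that we need. Seidl, Maneth and Kemper [21] interpret outputs numerically in order to decide equivalence.

Arvind, Mukhopadhyay and Raja [3] show that matrices of logarithmic dimension detect nonzero sparse noncommutative polynomials. The isolation argument in Theorem 8 is theirs. We need deterministic reconstruction as well, which [4] achieves with polynomial dimension. To keep the dimension small we recover operators from Gram matrices, in the spirit of Prony's method. Our voting rule is the weighted majority method [18], and the passage from queries to characteristic samples follows [15].

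#### Outline

Section 2 illustrates the ideas, and Sections 3 and 4 recall trees and transducers. Section 5 proves the rank bound and the reconstruction theorem. Sections 6 and 7 build hypotheses from them. Sections 8 and 9 present learning from queries and from examples.

## 2 Illustration of Ideas

### 2.1 Example Transformation

Consider trees over a binary symbol $\mathtt P$, unary symbols $\mathtt A,\mathtt B$ and a constant $\#$. On inputs $\mathtt P(s,\mathtt A^j(\#))$, the following rules list the unary letters of $s$ in document order. They then place this list at all leaves of a complete binary tree of depth $j$.

$$
\begin{array}{lcl}
q_0(\mathtt P(x_1,x_2)) &\to& \mathit{dup}\langle x_2\rangle(\mathit{flat}\langle x_1\rangle(\#))\\
\mathit{flat}(\mathtt P(x_1,x_2),y) &\to& \mathit{flat}\langle x_1\rangle(\mathit{flat}\langle x_2\rangle(y))\\
\mathit{flat}(g(x_1),y) &\to& g(\mathit{flat}\langle x_1\rangle(y))\qquad (g\in\{\mathtt A,\mathtt B\})\\
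\mathit{flat}(\#,y) &\to& y\\
\mathit{dup}(\mathtt A(x_1),y) &\to& \mathtt P(\mathit{dup}\langle x_1\rangle(y),\mathit{dup}\langle x_1\rangle(y))\\
\mathit{dup}(\#,y) &\to& y
\end{array}
$$

The height can increase exponentially, so no DTop with look-ahead defines this transformation. The size can increase exponentially too, so it is not MSO-definable. Nevertheless, its nesting is 1.

### 2.2 Learning Algorithm

We do not try to align input paths with output paths. Instead, we assign a matrix to each letter, multiply along each output path, and add over all paths. We call this a *test*. Copying only adds summands, whereas nesting multiplies. So the value of a test has degree at most $k$ in the contribution of any input subtree, and it can be learned by linear algebra.

No fixed dimension $\Delta$ is sufficient. Take $2\Delta$ distinct paths $u_1,\dots,u_{2\Delta}$ of equal length. In a complete binary tree, mark the leaves $u_{\pi(1)}\cdots u_{\pi(2\Delta)}$ for the even permutations $\pi$. In a second copy, mark them for the odd ones. The Amitsur-Levitzki identity $\sum_\pi \mathrm{sgn}(\pi)Y_{\pi(1)}\cdots Y_{\pi(2\Delta)}=0$ for $\Delta\times\Delta$ matrices shows that no test of dimension $\Delta$ distinguishes the two trees.

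However, we will recover any tree with $\nu$ nodes from tests of dimension $O(\log^2\nu)$. For $\nu<2^n$, this dimension is polynomial in $n$. For $\nu\ge 2^n$, the time needed to write the output is polynomially related to the time needed to let all transducers of size $n$ vote on it. The two methods together cover all outputs, and each needs only polynomially many corrections.

## 3 Preliminaries

We fix ranked alphabets $F$ and $G$ for inputs and outputs, and a number $k\ge1$. Polynomials and $O$-constants may depend on these. The expression $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

### 3.1 Trees and Paths

The set of trees over $F$ is $\mathcal T_F$. A tree $s$ has $|s|$ nodes and $\|s\|$ distinct subtrees, so $\|s\|$ is the number of nodes of its minimal DAG. We well-order $\mathcal T_F$ by $\prec$, which compares first $\|s\|$, then $|s|$, and then lexicographically. A *context* $c$ is a tree with exactly one leaf $\square$, and $c[s]$ results from replacing that leaf by $s$.

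A *transformation* $\tau$ is a partial function from $\mathcal T_F$ to $\mathcal T_G$, identified with its set of input-output pairs. Outside its domain we write $\tau(s)=\bot$, and we set $|\bot|=0$.

Let $\Gamma$ consist of the symbols of $G$ and the child numbers up to the maximal rank of $G$. The set $W(t)\subseteq\Gamma^*$ of *paths* of $t$, with or without their final label, is defined by $W(\bot)=\emptyset$ and

$$W(g(t_1,\dots,t_m))=\{\varepsilon,g\}\cup\bigcup_{i=1}^m g\,i\,W(t_i).$$

This set is prefix-closed and determines $t$. It has $2|t|$ words, all of length less than $2|t|$.

### 3.2 Tree Series

A *series* over a field $K$ is a function $\varphi:\mathcal T_F\to K$. Its *rank* is that of the matrix $(\varphi(c[s]))_{c,s}$, with rows indexed by contexts and columns by trees. The rank of a sum is at most the sum of the ranks. The rank of a pointwise product is at most the product of the ranks.

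**Lemma 1.** *If a nonzero series $\varphi$ has rank at most $R$, then $\varphi(s)\ne0$ for some $s$ with $\|s\|\le R$.*

*Proof.* Let $B$ be a maximal subtree-closed set of trees with linearly independent columns, so that $|B|\le R$. A linear relation between the columns of some trees remains valid when all these trees are placed in the same context.

We show by induction that every column lies in the span of those of $B$. Replacing the children one at a time, we write the column of $f(t_1,\dots,t_m)$ as a combination of columns of trees $f(b_1,\dots,b_m)$ with all $b_i\in B$. These lie in the span by maximality of $B$. Looking at the row $\square$, we see that $\varphi$ cannot vanish on all of $B$. ∎

## 4 Macro Tree Transducers

### 4.1 Transducers with Look-Ahead

For each symbol $\sigma$ of rank $l$ in some set, let $\xi_\sigma$ be a tree whose leaves may be *parameters* $y_1,\dots,y_l$. The *second-order substitution* $[\![\sigma/\xi_\sigma]\!]$ works bottom-up. It replaces each $\sigma(t_1,\dots,t_l)$ by $\xi_\sigma[y_1/t_1,\dots,y_l/t_l]$.

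**Definition 2.** An *MTT* $M$ consists of:

- a finite ranked set $Q$ of states;
- a complete deterministic bottom-up *look-ahead* automaton with state set $P$, which reaches state $h(s)$ on $s$;
- an axiom $ax$, which is a tree over $G$ and the calls $q\langle x_0\rangle$;
- for all $q\in Q$ of rank $l$, $f\in F$ of rank $m$ and $p_1,\dots,p_m\in P$, a tree $rhs(q,f,p_1,\dots,p_m)$ over $G$, the parameters $y_1,\dots,y_l$, and the calls $q'\langle x_i\rangle$ with $1\le i\le m$.

A call has the rank of its state. The semantics is

$$M_q(f(s_1,\dots,s_m))=rhs(q,f,h(s_1),\dots,h(s_m))\,[\![q'\langle x_i\rangle/M_{q'}(s_i)]\!],$$

$$M(s)=ax\,[\![q\langle x_0\rangle/M_q(s)]\!].$$

### 4.2 Nesting and Domain Inspection

We can run $M$ on a context $c$ by setting $h(\square)=p$ and $M_q(\square)=q(y_1,\dots,y_l)$. The result is a tree $M(c,p)$ over $G\cup Q$. Second-order substitution is associative, so induction on $c$ gives

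$$M(c[s])=M(c,h(s))\,[\![q/M_q(s)]\!].\tag{1}$$

**Definition 3.** $M$ has *nesting at most $k$* if, for all $c$ and $s$, every path of $M(c,h(s))$ contains at most $k$ symbols of $Q$. An *MTT with inspection* is a pair $(M,I)$, where $I$ is an unambiguous tree automaton. It defines the restriction of $M$ to the language of $I$. The class $\mathrm{MTT}_k$ contains the transformations so defined with nesting at most $k$.

We write pairs $(M,I)$ as nonempty binary words, called *codes*, that list all states, parameters and rules explicitly. The length of a code thus bounds $|P|$, the number of states of $I$, the sum $\sum_q(\mathrm{rank}(q)+1)$, and the total size of the axiom and the rules. A general code need not have bounded nesting or an unambiguous $I$. The *size* of $\tau\in\mathrm{MTT}_k$ is the least length of a code that defines it as in Definition 3.

**Example 4.** Suppose that no path of the axiom or of a right-hand side has two calls on the same variable. By induction on the context, the nesting is then at most 1. This covers the example of Section 2 and all DTops with regular look-ahead.

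Deterministic automata are unambiguous, whether top-down or bottom-up. So the transformations of [7, 8] belong to $\mathrm{MTT}_1$: let $I$ recognize the domain, and fill in missing rules arbitrarily.

Gallot, Maneth, Nakano and Peyrat [14] prove that every MTT whose output height is linearly bounded in the input size is equivalent to one of finite nesting. This includes the MSO-definable and the attributed tree transformations [11, 14]. The bound $k$ depends on the transformation, and the conversion may enlarge the machine. Our proofs do not use these facts.

**Lemma 5.** *Given any code, an input $s$ and a number $\nu$ in unary, one can decide in polynomial time whether the output on $s$ is a tree with at most $\nu$ nodes, and if so compute it.*

*Proof.* First test membership in the language of $I$. Then compute $M_q(s')$ bottom-up for all states $q$ and subtrees $s'$, and finally $M(s)$. Replace each intermediate tree with more than $\nu$ nodes by a token "large".

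This loses nothing that we need. The tree $\xi[y_1/t_1,\dots,y_l/t_l]$ is large if $\xi$ is large, or if $t_j$ is large for some $y_j$ occurring in $\xi$. Otherwise it can be computed from trees that were kept. ∎

## 5 Tests

**Definition 6.** A *test* of dimension $\Delta$ over a field $K$ is a triple $\theta=(\alpha,(X_b)_{b\in\Gamma},\beta)$ of a row vector, $\Delta\times\Delta$ matrices and a column vector. For $w=b_1\cdots b_m$ we set $X_w=X_{b_1}\cdots X_{b_m}$ and $\theta(w)=\alpha X_w\beta$. The *value* of $\theta$ on $t$ is

$$\langle\theta,t\rangle=\sum_{w\in W(t)}\theta(w).$$

Given a transformation $\tau$, we write $\varphi_\theta(s)=\langle\theta,\tau(s)\rangle$.

Padding a test with zeros increases its dimension without changing its values. The *counting test* $\mathbf 1$ has dimension 1 and all entries equal to 1, so $\langle\mathbf 1,t\rangle=2|t|$.

### 5.1 Finite Rank

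The next theorem takes the place of the finite index in a Myhill-Nerode theorem.

**Theorem 7.** *Let $\tau\in\mathrm{MTT}_k$ have size $n$. The characteristic series of $dom(\tau)$ has rank at most $n$. For every test $\theta$ of dimension $\Delta$, the series $\varphi_\theta$ has rank at most*

$$\rho(\Delta)=n^2(n\Delta^2+1)^k.$$

*Proof.* Let $(M,I)$ define $\tau$. The number of accepting runs of $I$ on $c[s]$ is a sum over the state at the hole. Each summand is a factor depending on $c$ times a factor depending on $s$. Since $I$ is unambiguous, the first claim follows.

Interpret each $g\in G$ by the affine map

$$(v_1,\dots,v_m)\mapsto\beta+X_g\beta+\sum_{i=1}^m X_gX_iv_i\tag{2}$$

on $K^\Delta$. A tree $t$ then evaluates to $\sum_{w\in W(t)}X_w\beta$. A tree with $l$ parameters evaluates to an affine map $(v_1,\dots,v_l)\mapsto b+\sum_jB_jv_j$. Collect the coefficients of the maps of all the trees $M_q(s)$ in a vector $\zeta(s)$. It has at most $n\Delta^2$ entries.

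Now evaluate $M(c,p)$, interpreting each $q\in Q$ by an affine map with indeterminate coefficients. A symbol of $G$ does not increase the maximal degree of its arguments in these indeterminates. A symbol of $Q$ increases it by at most one. After multiplication by $\alpha$, we therefore obtain a polynomial $\pi_{c,p}$ of degree at most $k$, for every $p$ of the form $h(s)$. By (1),

$$\langle\theta,M(c[s])\rangle=\pi_{c,h(s)}(\zeta(s)).$$

Hence every row of the matrix of the series $s\mapsto\langle\theta,M(s)\rangle$ is a combination of the functions $s\mapsto[h(s)=p]\,\omega(\zeta(s))$, where $\omega$ is a monomial of degree at most $k$. There are at most $n(n\Delta^2+1)^k$ such functions. Multiplying by the characteristic series of the domain gives $\varphi_\theta$. ∎

### 5.2 Recovering a Tree

The *level* of a number $\nu\ge1$ is $\lfloor\log_2\nu\rfloor$. We set $\Delta_d=(d+3)^2$.

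**Theorem 8.** *There is a deterministic algorithm $\mathit{decode}(\nu)$ with the following properties, where $d$ is the level of $\nu$.*

1. *It submits to an oracle integer tests of dimension $\Delta_d$, with entries of $O((d+2)^2)$ bits.*
2. *Whatever rational answers it receives, it returns a tree with $\nu$ nodes or* fail*, in time polynomial in $\nu$ and the length of the longest answer.*
3. *If $|t|=\nu$ and every submitted $\theta$ is answered by $\langle\theta,t\rangle$, then it returns $t$.*

*Proof.* Assume first that the answers are correct. Let $W=W(t)$, $L=|W|=2\nu$ and $\ell=\lfloor\log_2L\rfloor=d+1$. Write $w_i$ for the $i$-th letter of $w$, and $w_{<i}$ for the prefix before it. We define operators on functions $\psi:\Gamma^*\to\mathbb Q$ by

$$(J_{b,i}\psi)(w)=[w_i=b]\,\psi(w_{<i}),\qquad Z_{b,x}=\sum_{i\ge1}x^{i-1}J_{b,i}\quad(x=1,\dots,L).$$

The first expression is 0 if $i>|w|$. Since $W$ is prefix-closed, these operators also act on $\mathbb Q^W$. There $J_{b,i}=0$ for $i\ge L$. Inverting a Vandermonde matrix thus expresses $J_{b,1},\dots,J_{b,L}$, on $\mathbb Q^W$, as combinations of $Z_{b,1},\dots,Z_{b,L}$.

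*Each operator $Z_{b,x}$ costs one dimension.* If $\psi(w)=\alpha X_w\beta$, then $Z_{b,x}\psi$ is computed by the test

$$\alpha'=(\alpha,0),\qquad X'_e=\begin{pmatrix}xX_e&[e=b]\,\beta\\0&1\end{pmatrix}\quad(e\in\Gamma),\qquad\beta'=\begin{pmatrix}0\\1\end{pmatrix}.$$

Call a function obtained from the constant 1 by $j$ operators $Z_{b,x}$ an *expression of depth $j$*. It has an integer test of dimension $j+1$ with entries at most $L^j$. Let $U_j\subseteq\mathbb Q^W$ be the span of the expressions of depth at most $j$.

*We claim that $U_\ell=\mathbb Q^W$.* For $i_1<\dots<i_j$ we have

$$(J_{b_j,i_j}\cdots J_{b_1,i_1}1)(w)=[w_{i_1}=b_1]\cdots[w_{i_j}=b_j].$$

A product with a repeated position is zero or equals a shorter product. So $U_\ell$ contains all products of at most $\ell$ factors of the form $[w_i=b]$ or $1-[w_i=b]$.

On any set of at least two words, some $[w_i=b]$ is not constant. Either this factor or its complement selects a nonempty subset of at most half the size. Hence, for every nonempty $W'\subseteq W$, some function of $U_\ell$ is nonzero at exactly one word of $W'$. Start with $W'=W$, remove that word, and repeat. We obtain $L$ functions in triangular form, which proves the claim.

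*Computing a basis.* For two expressions, the oracle supplies the inner product $(\psi,\psi')=\sum_{w\in W}\psi(w)\psi'(w)$, as the value of the Kronecker product of their tests. This inner product is positive definite. So Gram determinants decide linear independence in $\mathbb Q^W$.

Let $B_0=\{1\}$. Obtain $B_{j+1}$ from $B_j$ by going through the expressions $Z_{b,x}\psi$ with $\psi\in B_j$, and adding each one that preserves independence. By induction, $B_j$ is a basis of $U_j$. Thus $B=B_\ell$ is a basis of $\mathbb Q^W$.

*Reading off the tree.* From the Gram matrix of $B$ and the values $(Z_{b,x}\psi,\psi')$ for $\psi,\psi'\in B$, we compute the matrices of all $Z_{b,x}$ in the basis $B$. These give the matrices of all $J_{b,i}$. The function

$$J_{b_m,m}\cdots J_{b_1,1}1$$

is the indicator of the words with prefix $b_1\cdots b_m$. So it is nonzero in $\mathbb Q^W$ exactly when $b_1\cdots b_m\in W$. We can therefore enumerate $W$ from $\varepsilon$ by one-letter extensions, and obtain $t$.

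All submitted tests have dimension at most $(\ell+2)(\ell+1)\le\Delta_d$ and entries at most $L^{2\ell+1}$. To cope with wrong answers, the algorithm fails if $(1,1)\ne L$, if a basis or the enumeration exceeds $L$ elements, or if the enumerated set does not describe a tree with $\nu$ nodes. It then solves polynomially many linear systems of dimension at most $L+1$, and forms products of at most $L$ matrices. This takes polynomial time. ∎

## 6 Tables

In this section $\tau$ is an arbitrary transformation.

**Definition 9.** A *table* $T$ of order $r\ge0$ consists of trees $s_1,\dots,s_r$, contexts $c_1,\dots,c_r$, and the values of $\tau$ on all trees

$$s_j,\qquad c_i[s_j],\qquad c_i[f(s_{j_1},\dots,s_{j_m})].$$

A test $\theta$ is *regular* for $T$ if the matrix $A_\theta=(\varphi_\theta(c_i[s_j]))_{i,j}$ is invertible. For $r=0$ every test is regular.

If $\theta$ is regular, then $r$ is at most the rank of $\varphi_\theta$. In this case let $\kappa(s)=A_\theta^{-1}(\varphi_\theta(c_i[s]))_i$, and define vectors $\mu(s)$ recursively by

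$$\mu(f(t_1,\dots,t_m))=\sum_{j_1,\dots,j_m}\mu(t_1)_{j_1}\cdots\mu(t_m)_{j_m}\;\kappa(f(s_{j_1},\dots,s_{j_m})).\tag{3}$$

The *prediction* of $T$ is the series $T_\theta(s)=\sum_j\mu(s)_j\,\varphi_\theta(s_j)$. It uses only stored values. Its rank is at most $r$, because $\mu(c[s])$ is linear in $\mu(s)$.

The vector $\mu(s)$ has the common denominator $(\det A_\theta)^{|s|}$. For an integer test, its numerators have bit length at most $|s|$ times a polynomial in the sizes of $T$ and $\theta$. So predictions take polynomial time.

### 6.1 Refinement

**Lemma 10.** *Let $\theta$ be regular for $T$, and let $T_\theta(s)\ne\varphi_\theta(s)$. Consider the pair $(\square,s)$ and, for all subtrees $f(t_1,\dots,t_m)$ of $s$ and all indices, the pairs*

$$\big(c_i[f(s_{j_1},\dots,s_{j_{l-1}},\square,t_{l+1},\dots,t_m)],\;t_l\big).\tag{4}$$

*One of these pairs can be added to $T$ as $(c_{r+1},s_{r+1})$ so that $\theta$ remains regular.*

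*Proof.* Adding $(c,t)$ multiplies the determinant by the Schur complement

$$\delta(c,t)=\varphi_\theta(c[t])-\sum_j\kappa(t)_j\,\varphi_\theta(c[s_j]).$$

Suppose that $\delta$ vanishes on all the listed pairs. Let $t=f(t_1,\dots,t_m)$ be a subtree of $s$. Using (4) for $l=1,\dots,m$ in turn, we get for every $i$

$$\varphi_\theta(c_i[t])=\sum_{j_1,\dots,j_m}\kappa(t_1)_{j_1}\cdots\kappa(t_m)_{j_m}\;\varphi_\theta(c_i[f(s_{j_1},\dots,s_{j_m})]).$$

Multiplication by $A_\theta^{-1}$ shows that $\kappa$ satisfies recursion (3) on the subtrees of $s$. Hence $\kappa(s)=\mu(s)$. But then $\delta(\square,s)=0$ means $\varphi_\theta(s)=T_\theta(s)$, a contradiction. ∎

To *refine $T$ at $\theta$ by $s$* is to try these pairs in a fixed order, add the first suitable one, and complete the table. This consults a number of values of $\tau$ that is polynomial in $r$ and $\|s\|$.

### 6.2 Translating with a Table

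A table stores trees rather than numbers, so it can predict many tests. Those that the decoder needs may not be regular. We reach them by interpolation.

An *anchored table* is a table together with a regular integer test $\theta_0$, its *anchor*. Let $\nu$ have level $d$, and let the anchor have dimension at least $\Delta_d$. The procedure $\mathit{guess}(T,s,\nu)$ runs $\mathit{decode}(\nu)$ and answers each submitted test $\theta$ as follows.

1. Pad $\theta$ to the dimension of $\theta_0$, and let $\theta_z=(1-z)\theta+z\theta_0$ entrywise, for integers $z\ge1$.
2. Find the first $2\nu+2$ values of $z$ for which $\theta_z$ is regular.
3. Interpolate the predictions $T_{\theta_z}(s)$ by a polynomial in $z$ of degree at most $2\nu+1$, and answer its value at $z=0$.

**Lemma 11.** *The procedure $\mathit{guess}(T,s,\nu)$ takes time polynomial in $\nu$, $|s|$ and the size of the anchored table. If $|\tau(s)|=\nu$ and it does not return $\tau(s)$, then $T_{\theta_z}(s)\ne\varphi_{\theta_z}(s)$ for one of the regular tests $\theta_z$ that it used.*

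*Proof.* If a tree $t$ has at most $\lambda$ nodes on each branch, then $\langle\theta_z,t\rangle$ has degree at most $2\lambda+1$ in $z$. Choose $\lambda$ to bound the stored outputs in this way. The polynomial $\det A_{\theta_z}$ has degree at most $r(2\lambda+1)$, and it is nonzero at $z=1$. So step 2 ends with

$$z\le r(2\lambda+1)+2\nu+2.$$

Together with Theorem 8, this gives the time bound.

If $|\tau(s)|=\nu$, then $\varphi_{\theta_z}(s)$ has degree at most $2\nu+1$ in $z$. If all predictions used are correct, then every interpolated answer is $\langle\theta,\tau(s)\rangle$. The decoder then returns $\tau(s)$. ∎

## 7 Hypotheses

### 7.1 Evaluation

We give a code of length $l$ the *weight* $4^{-l}$. All codes together have weight at most 1, and those longer than $d$ have weight at most $2^{-d}$. For a set $E$ of input-output pairs, let $V_d(E)$ be the set of codes of length at most $d$ whose transformation contains $E$.

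**Definition 12.** A *hypothesis* $H$ consists of a table $T^{\mathrm{size}}$ anchored at $\mathbf 1$, an anchored table $T^d$ of dimension $\Delta_d$ for each $d\ge0$, and a finite set $E$ of input-output pairs. All but finitely many $T^d$ are empty, have the zero anchor, and are not stored. The value $H(s)$ is computed as follows.

1. Let $\nu=T^{\mathrm{size}}_{\mathbf 1}(s)/2$. Return $\bot$ if $\nu=0$. Otherwise, return *fail* if $\nu$ is not a positive integer. Let $d$ be the level of $\nu$.
2. If $V_d(E)\ne\emptyset$, each code in $V_d(E)$ whose output on $s$ has $\nu$ nodes votes for that output with its weight. Return the heaviest output, breaking ties lexicographically. Return *fail* if no vote is cast.
3. If $V_d(E)=\emptyset$, return $\mathit{guess}(T^d,s,\nu)$.

The value *fail* always counts as an error.

**Lemma 13.** *Whether $H(s)=t$, for $t\in\mathcal T_G\cup\{\bot\}$, is decidable in time polynomial in the sizes of $H$, $s$ and $t$. If $H(s)\ne$ fail, it is computed in time polynomial in the sizes of $H$, $s$ and $H(s)$.*

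*Proof.* Step 1 is polynomial in the sizes of $H$ and $s$. There are fewer than $2^{d+1}\le2\nu$ codes of length at most $d$. By Lemmas 5 and 11, the other steps are polynomial in these sizes and $\nu$. Any returned tree has exactly $\nu$ nodes. To decide $H(s)=t$, we can therefore stop after step 1 unless $\nu=|t|$. ∎

### 7.2 Updates

In the *initial hypothesis* all tables and $E$ are empty. A *counterexample* is a pair $(s,t)$ with $t=\tau(s)\ne H(s)$. It is processed as follows.

- **(a)** If $T^{\mathrm{size}}_{\mathbf 1}(s)\ne2|t|$, refine $T^{\mathrm{size}}$ at $\mathbf 1$ by $s$.

Otherwise $t\ne\bot$, and we let $d$ be the level of $|t|$.

- **(b)** If $V_d(E)\ne\emptyset$, add $(s,t)$ to $E$.
- **(c)** If $V_d(E)=\emptyset$, run $\mathit{guess}(T^d,s,|t|)$. Let $\theta$ be the first regular test used with $T^d_\theta(s)\ne\langle\theta,t\rangle$, which exists by Lemma 11. Refine $T^d$ at $\theta$ by $s$, and make $\theta$ its anchor.

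The next two statements, and their proofs, also cover the variant in which (a) and (c) refine by some other tree that is mispredicted at the chosen test.

**Proposition 14.** *Start from the initial hypothesis. For any $\tau$, there are at most $2d+1$ updates (b) at level $d$. If $\tau\in\mathrm{MTT}_k$ has size $n$, there are $O(n^{5k+3})$ updates in total.*

*Proof.* Consider an update (b) at level $d$. Every code that remains in $V_d(E)$ has voted for $t$. If there is such a code, then a different tree received at least the same total weight. So the update at least halves the weight of $V_d(E)$. This weight starts at most at 1, never increases, and is at least $4^{-d}$ while the set is nonempty. The first claim follows.

Now let $\tau$ have size $n$, and let $w$ be the weight of all codes, of any length, whose transformation contains $E$. Since $E\subseteq\tau$, we always have $w\ge4^{-n}$. An update (b) at a level $d\ge2n+2$ leaves a weight of at most

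$$w/2+2^{-d}\le 3w/4.$$

There are thus at most $5n$ such updates. Altogether, (b) occurs at most $(2n+2)^2+5n$ times.

Updates (a) and (c) increase the order of a table and leave it with a regular test. By Theorem 7, (a) occurs at most $\rho(1)$ times, and (c) occurs at most $\rho(\Delta_d)$ times at level $d$. For $d\ge n$, the set $V_d(E)$ contains a code of $\tau$, so (c) does not occur. Finally, $\sum_{d<n}\rho(\Delta_d)=O(n^{5k+3})$. ∎

**Lemma 15.** *For any $\tau$, the first $j$ updates take time polynomial in $j$ and $m$. Here $m$ bounds the sizes of the counterexamples, of the trees used for refinement, and of the consulted values of $\tau$.*

*Proof.* Tables have order at most $j$, and levels are at most $\log_2m$. Every tree $s_i$ of a table has size at most $m$. By (4), a refinement increases the largest context size by $O(m)$. So $\tau$ is consulted only on trees of size $O(jm)$.

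A new anchor has the form $(1-z)\theta+z\theta_0$, where $\theta$ was submitted by the decoder. By the proof of Lemma 11, $z$ is polynomial in $j$ and $m$. The bit length of the new entries exceeds the larger of those of $\theta$ and $\theta_0$ by $O(1+\log z)$. So all hypotheses have polynomial size.

In cases (b) and (c) we have $\nu=|t|\le m$. Each update is therefore polynomial by Lemmas 5, 10 and 11. ∎

## 8 Learning from Queries

We use Angluin's model [1]. A *translation query* $s$ is answered by $\tau(s)$. An *equivalence query* $H$ is answered by "yes" if $H(s)=\tau(s)$ for all $s\in\mathcal T_F$, and otherwise by an arbitrary counterexample.

**Theorem 16.** *There is a deterministic algorithm that exactly learns every $\tau\in\mathrm{MTT}_k$, without knowing its domain or its size $n$. It asks $O(n^{5k+3})$ equivalence queries. At every moment, the time spent is polynomial in $n$ and the size of the largest reply received so far. Its final hypothesis computes $\tau(s)$ in time polynomial in its own size, $|s|$ and $|\tau(s)|$.*

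*Proof.* Start from the initial hypothesis, and update it with each counterexample. Obtain the values needed for refinement by translation queries. The claims follow from Proposition 14 and Lemmas 15 and 13. ∎

In particular, a learner that translates any stream of documents and may ask translation queries makes only $O(n^{5k+3})$ mistakes in total.

A translation query can have an exponentially large answer. The next statement shows that the time bound does not depend on receiving such answers in full. Its proof is in Appendix A.1.

**Proposition 17.** *Theorem 16 remains true if translation queries are answered by arbitrary straight-line context-free tree grammars. A query $s$ always has such an answer with $O(n\|s\|)$ symbols. With answers of this size, the learning time is polynomial in $n$ and the size of the largest counterexample alone.*

Some restriction on the nesting is necessary. Angluin and Kharitonov [2] prove that finite intersections of DFAs are not predictable in polynomial time with membership queries, if quadratic residuosity, inverting RSA, or factoring Blum integers is intractable.

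**Proposition 18.** *Under any one of these assumptions, there are fixed alphabets for which total MTTs of unrestricted nesting cannot be learned from queries in polynomial time, using hypotheses for which $H(s)=t$ is decidable in polynomial time.*

*Proof.* View binary words as unary trees ending in $\#$. Given DFAs with disjoint state sets, give each state $q$ two parameters. A transition from $q$ to $q'$ on $b$ becomes the rule

$$q(b(x_1),y_1,y_2)\to q'\langle x_1\rangle(y_1,y_2).$$

On $\#$, state $q$ returns $y_1$ if it is accepting and $y_2$ otherwise. If $q_1,\dots,q_j$ are the initial states, take the axiom

$$q_1\langle x_0\rangle(\cdots q_j\langle x_0\rangle(\mathtt{yes},\mathtt{no})\cdots,\mathtt{no}).$$

This MTT has polynomial size and decides the intersection. Replacing equivalence queries by tests on random examples, as in [1], would turn a learner into a predictor, contrary to [2]. ∎

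## 9 Learning from Examples

### 9.1 Learning Model

A *sample* is a finite partial function $S\subseteq\mathcal T_F\times\mathcal T_G$. Its size $|S|$ is its total number of nodes.

**Definition 19.** A class of transformations is *learnable from positive examples with polynomial resources* if there is a polynomial-time algorithm $\mathit{learn}$ with the following property. For every $\tau$ in the class, there are a sample $\mathit{char}(\tau)\subseteq\tau$ and a hypothesis $H_\tau$ such that:

- the number of examples in $\mathit{char}(\tau)$ is polynomial in the size of $\tau$;
- $H_\tau$ agrees with $\tau$ on $dom(\tau)$;
- $\mathit{learn}(S)=H_\tau$ for every sample with $\mathit{char}(\tau)\subseteq S\subseteq\tau$.

The resources are counted as in [8]. If the domain is supplied, as it is there, then restricting $H_\tau$ to it gives exactly $\tau$.

**Theorem 20.** *For every fixed $k$, the class $\mathrm{MTT}_k$ is learnable from positive examples with polynomial resources.*

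The theorem follows from Propositions 21 and 22.

### 9.2 Learning Algorithm

The algorithm treats the sample itself as the target, with $S(s)=\bot$ outside $dom(S)$.

```
fun learn(S)
  H := the initial hypothesis
  while H(s) ≠ S(s) for some s in dom(S) do
    let s be the ≺-least such tree
    update H with (s, S(s)), reading all values from S,
      except that a table T is refined at the chosen test θ
      by the ≺-least s' in dom(S) with T_θ(s') ≠ ⟨θ, S(s')⟩
  return H
```

The tree $s'$ exists, since $s$ is a candidate.

**Proposition 21.** *On every sample $S$, the algorithm returns in polynomial time a hypothesis that agrees with $S$ on $dom(S)$.*

*Proof.* Each series $s\mapsto\langle\theta,S(s)\rangle$ has rank at most $|S|$, because only subtrees of inputs of $S$ have nonzero columns. So every table is refined at most $|S|$ times. Only levels $d\le\log_2|S|$ are updated, and each has at most $2d+1$ updates (b). There are thus polynomially many rounds. Lemmas 13 and 15 bound their cost. ∎

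### 9.3 Characteristic Samples

Since $\prec$ is a well-order, the run of $\mathit{learn}$ is mathematically defined even when $S$ is replaced by the whole of $\tau\in\mathrm{MTT}_k$. We call this the *ideal run*. By Proposition 14 it stops after $O(n^{5k+3})$ rounds. Its result $H_\tau$ agrees with $\tau$ on $dom(\tau)$.

Let $\mathit{char}(\tau)$ contain the pairs $(u,\tau(u))$ for all $u\in dom(\tau)$ that the ideal run selects as $s$ or $s'$, or consults during a refinement. Both $H_\tau$ and $\mathit{char}(\tau)$ depend only on $\tau$.

**Proposition 22.** *The sample $\mathit{char}(\tau)$ has polynomially many examples in the size of $\tau$. If $\mathit{char}(\tau)\subseteq S\subseteq\tau$, then $\mathit{learn}(S)=H_\tau$.*

*Proof.* Let $R=\rho(\Delta_n)$. When the ideal run refines $T$ at $\theta$, the series

$$u\mapsto[u\in dom(\tau)]\,\big(T_\theta(u)-\varphi_\theta(u)\big)$$

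is nonzero. Its rank is at most $2nR$ by Theorem 7. Lemma 1 and the definition of $\prec$ give $\|s'\|\le2nR$. So each refinement consults polynomially many values, which proves the first claim.

We show by induction that the run on $S$ coincides with the ideal run. The trees $s$ and $s'$ selected by the ideal run belong to $dom(S)$. They remain least there, since $S\subseteq\tau$. A consulted tree in $dom(\tau)$ has its correct value in $S$. A consulted tree outside $dom(\tau)$ has the value $\bot$ in both runs. So the updates are the same. Both runs stop at $H_\tau$, which makes no error on $dom(\tau)$. ∎

**Remark 23.** If the domain $D$ is given and infinite, one further example lets the learner return a transducer. Put $b=\lfloor\log_2|S|\rfloor$. Search, in length-lexicographic order, for the first code of length at most $b$ that has the same pairs $(s,t)$ with $|s|,|t|\le b$ as $H_\tau$ restricted to $D$. This takes polynomial time. Each of the finitely many codes before the first code of $\tau$ is refuted once $b$ is large enough.

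The further example serves only to buy time. This shows that a bound on the number of examples is a weak guarantee when taken alone. Theorem 16 does not let the learner choose how large its counterexamples are, and we now bound the size of examples directly.

### 9.4 Small Examples

**Theorem 24.** *There is a randomized polynomial-time algorithm, taking a sample and a number $d$ in unary, with the following property. For every $\tau\in\mathrm{MTT}_k$ of size $n$ and every $d$, there is a sample $S_d\subseteq\tau$ such that:*

1. *the number of its examples and the DAG sizes of their inputs are polynomial in $n$ and $d$;*
2. *on any sample $S$ with $S_d\subseteq S\subseteq\tau$, the algorithm returns with probability at least $2/3$ a program that computes $\tau(s)$ for all $s\in dom(\tau)$ with $|\tau(s)|\le2^d$. The program runs in time polynomial in $|S|$, $d$, $|s|$ and $|\tau(s)|$.*

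By Proposition 17, the outputs in $S_d$ have grammars of polynomial size as well. The program uses no voting.

*Proof.* The procedure $\mathit{train}(\theta,S)$ starts with the empty table. While some input of $S$ is mispredicted at $\theta$, it refines the table at $\theta$ by the $\prec$-least such input, reading values from $S$. As in Proposition 21, it makes at most $|S|$ refinements.

The algorithm draws a random integer test $\theta_0$ of dimension $\Delta_d$. It computes $T^{\mathrm{size}}=\mathit{train}(\mathbf 1,S)$, and $T=\mathit{train}(\theta_0,S)$ with anchor $\theta_0$. The program obtains $\nu$ from $T^{\mathrm{size}}$. It returns $\mathit{guess}(T,s,\nu)$ if $\nu\in\{1,\dots,2^d\}$, and *fail* otherwise.

*The sample.* Let $\Theta$ be the test of dimension $\Delta_d$ whose entries are distinct indeterminates. It is a test over a field of rational functions, so Theorem 7 and Lemmas 1 and 10 apply to it. Let $S_d$ collect the examples of $\tau$ selected or consulted in the ideal runs $\mathit{train}(\mathbf 1,\tau)$ and $\mathit{train}(\Theta,\tau)$.

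Put $R=\rho(\Delta_d)$. Each run selects at most $R$ trees. As in Proposition 22, each of them has at most $2nR$ distinct subtrees. By (4), a consulted tree consists of at most $R+1$ nodes placed above subtrees of selected trees. This proves (1).

*Correctness.* The argument of Proposition 22 shows that $\mathit{train}(\mathbf 1,S)$ and $\mathit{train}(\Theta,S)$ coincide with their ideal runs. So $\nu=|\tau(s)|$ on $dom(\tau)$. Also, the table $T'=\mathit{train}(\Theta,S)$ satisfies

$$T'_\Theta(s)=\varphi_\Theta(s)\qquad\text{for all }s\in dom(\tau).$$

These are identities of rational functions whose denominators are powers of $\det A_\Theta$. They therefore specialize to every test that is regular for $T'$. By Lemma 11, the program is correct whenever $T=T'$.

It remains to bound the probability of this event. The choices of $\mathit{train}(\Theta,S)$ depend only on the vanishing of certain integer polynomials. These are the determinants of the candidate extensions and, for each intermediate table, the prediction errors on $s\in dom(S)$ multiplied by $(\det A_\Theta)^{|s|}$. Their number and degrees are polynomial in $|S|$.

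Let $p(|S|)$ bound the sum of the degrees of the nonzero ones. Draw the entries of $\theta_0$ independently and uniformly from a set of at least $3p(|S|)$ integers. By the Schwartz-Zippel lemma, none of these polynomials vanishes at $\theta_0$ with probability at least $2/3$. In that case both runs make the same choices, and $T=T'$. ∎

## 10 Conclusions

Polynomial learning of tree transformations extends from DTops to macro tree transducers with look-ahead and any fixed nesting. It needs neither a schema nor an earliest normal form. The main ingredients are a rank bound for sums over output paths, and the recovery of a tree from such sums in polylogarithmic dimension.

We do not know whether a polynomial query learner can use transducers as hypotheses. Nor do we know whether examples of polynomial compressed size suffice for all outputs at once. It would also be interesting to replace the size of the output by the size of its minimal DAG in the running times.

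## A Remaining Proofs

### A.1 Compressed Answers

A straight-line context-free tree grammar is an acyclic list of definitions of trees with parameters, expanded by second-order substitution.

*Proof of Proposition 17.* The equations of Definition 2 form such a grammar for $M(s)$, with one nonterminal for each state and each distinct subtree of $s$. It has $O(n\|s\|)$ symbols.

We next recall the height bound from [14]. Fix an input node and write $s=c[s']$, with $s'$ rooted at that node. By (1), an output branch runs through at most $k$ copies of trees $M_q(s')$. Within each copy, the nodes of the branch created at the root of $s'$ lie on one path of a right-hand side, so there are at most $n$ of them. Summing over the input nodes and adding the axiom bounds the height of $M(s)$ by $n(k|s|+1)$.

The learner uses an answer $t$ only to evaluate integer tests on it. It can compute the height of $t$ from the grammar, by recording for each nonterminal its height and the greatest depth of each parameter. It stores this height in unary.

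The bit length of $\langle\theta,t\rangle$ has a computable bound $B$ that is polynomial in this height and the size of $\theta$. Evaluating the grammar under (2), with one affine map per nonterminal and all arithmetic modulo $2^{B+1}$, therefore gives $\langle\theta,t\rangle$ in polynomial time. The degree bounds in Lemma 11 depend only on the heights of the stored outputs. So Lemmas 11, 13 and 15 still give polynomial bounds. ∎

### A.2 Hennie Machines

A tree-to-tree Hennie machine [10] walks on its input and keeps one memory symbol at each node. It starts at the root with blank memory. A step depends on the state and on the label and memory of the current node. It produces a tree over $G$ whose leaves may be *instructions*. An instruction changes the state, overwrites the current memory symbol, and moves to the parent or to a child. Each instruction continues with its own copy of the memory.

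A *branch run* is a finite sequence of configurations, starting with the initial one, obtained by choosing one instruction leaf at each step. As before, we add an unambiguous inspection automaton $I$. We require that, on every tree accepted by $I$, the machine has an output and no branch run visits a node more than $k$ times.

**Proposition 25.** *Theorems 16 and 20 hold for these machines, where $n$ is now the length of their code. The number of equivalence queries is $O(n^{6k+2})$.*

*Proof.* The proofs of both theorems use the machine model only through Lemma 5 and Theorem 7. We replace these two statements.

For an arbitrary code, declare the output to be $\bot$ if $I$ rejects, or if a branch run gets stuck or exceeds $k$ visits. To evaluate it, simulate the machine and stop once the output nodes and pending instructions together number more than $\nu$. Every branch is followed for at most $k|s|$ steps. This gives Lemma 5.

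Under (2), the tree produced by a step is an affine map $b+\sum_jB_jv_j$ of its instruction leaves. On the domain, $\varphi_\theta$ is therefore the sum, over all branch runs, of $\alpha B^{(1)}\cdots B^{(m)}b$. Here the $B^{(i)}$ belong to the chosen leaves, and $b$ belongs to the step at the last configuration. Expand these products as sums over matrix indices.

On $c[s]$, record the state and the matrix index whenever the run enters or leaves $s$. If $c=\square$, the start counts as an entry. There are at most $2k$ crossings, and so at most $(n\Delta+1)^{2k}$ records.

Steps in $c$ and steps in $s$ use disjoint parts of the memory. For a fixed record, a run is thus an independent choice of its pieces in $c$ and its pieces in $s$. Restrict both choices to at most $k$ visits per node, which makes the sums finite and changes nothing on the domain. The sum for that record is then a factor depending on $c$ times a factor depending on $s$.

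Multiplying by the characteristic series of the domain gives Theorem 7 with $\rho(\Delta)=n(n\Delta+1)^{2k}$. The count in Proposition 14 becomes $O(n^{6k+2})$. ∎
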